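# A Two-Thirds Power Threshold for Making Random Nominal Orbits Safe in a Single Shell

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the nominal paths of a fleet lie from the zero-sublevel set of a Predictive Control Barrier Function. Specifically, $N$ satellites request independent, uniformly random circular two-body orbits of unit radius. They must be assigned circular orbits of the same radius that stay $2\delta$ apart forever. A modification is charged for its plane change and for its along-track shift divided by the horizon $T$, where $\pi\le T\le\delta^{-1/2}$. The transfers are not modeled. For small $\delta$, the least mean modification is shown to undergo an abrupt transition. For $N\le c/\delta$ its expectation is at most $\delta/T$, up to logarithmic factors. For $N\ge C\delta^{-1}\log^2(1/\delta)$, with high probability every safe assignment modifies most satellites by at least a constant times $(\delta^2/T)^{1/3}$. An arithmetic construction matches this bound, up to a logarithmic factor, at the lower end of that range. Up to constants, the same quantity is the smallest budget with which a communication-free traffic rule can reduce the probability of conflict by a fixed fraction.

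## I. Introduction

Control Barrier Functions (CBFs) keep a system inside a safe set by correcting a nominal input as little as possible [1]. The Predictive CBF (PCBF) of Breeden and Panagou [2] measures safety along the nominal *path* over a horizon, so that a small early correction can replace a large late one. In their simulation of one satellite avoiding one piece of debris, this reduced the required thrust by more than a factor of ten.

However, in crowded traffic a correction that resolves one predicted conflict can create others. It is then unclear whether the nominal paths have any small safe modification, or whether a longer horizon still helps as much. We answer these questions for satellites with uniformly random nominal orbits that must remain in one circular shell.

Let $2\delta$ be the required separation in units of the shell radius. We measure a modification by the usual estimate of its velocity increment, given a horizon $\pi\le T\le\delta^{-1/2}$. The results are governed by the scale
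$$\varepsilon_*=(\delta^2/T)^{1/3}.$$

- With at most $c/\delta$ satellites, a mean modification of order $(\delta/T)\log^2(1/\delta)$ suffices (Theorem 1).
- With at least $C\delta^{-1}\log^2(1/\delta)$ satellites, most must be modified by order $\varepsilon_*$ or more, even by a central planner with unlimited computation (Theorem 2).
- At that fleet size, a mean modification of order $\varepsilon_*\log^{2/3}(1/\delta)$ suffices. The construction also gives bounds, not known to be tight, for fleets of up to $c\delta^{-3/2}$ satellites (Theorem 3).
- A rule that each satellite applies without communication begins to reduce conflicts at a budget of order $\varepsilon_*$, with no logarithmic gap (Theorem 4).

Intuitively, paths form a three-dimensional space, in which a budget $\varepsilon$ reaches a volume of about $\varepsilon^3T$. There are lattices of about $\delta^{-2}$ paths in which any two paths either collide exactly or are safe, and parity conditions then remove most of the collisions. Such a lattice comes within reach when $\varepsilon^3T\approx\delta^2$. The lower bound shows that no other structure becomes useful sooner.

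Recent extensions of predictive barriers address input constraints [3] and distributed implementation [4] through terminal conditions, and [5] reduces accumulated intervention with a learned cost-to-go. Those works design filters, whereas we bound the net modification made by any strategy that ends with the fleet coasting safely in the shell. Orbital slotting [6]–[8] designs safe constellations when the designer chooses the orbits, and [9] studies non-colliding free motion in the plane. Here the nominal orbits are prescribed, and a safe constellation must be found near them. To our knowledge, neither the transition nor the scale $\varepsilon_*$ has appeared before.

The proofs adapt several known ideas. The lower bound combines the high–low comparison of incidence counts [10] with the container method [11], [12]. The construction uses digit restrictions in the manner of Ruzsa [13], related to the point–line configurations of [14], [15]. Its digit rule comes from the classical elliptic ovoid in characteristic two (see [16]). Our variance bound is an elementary relative of second-moment formulas for random lattices [17].

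Section II sets up the model. Section III proves the four theorems and discusses their assumptions. Section IV evaluates the scales for a low Earth orbit, and Section V concludes. Two technical lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Let $\mathbf i,\mathbf j,\mathbf k$ be the quaternion units, $\mathbb S^3$ the unit quaternions, and $\sigma$ the uniform probability measure on $\mathbb S^3$.

### B. Predictive Control Barrier Functions on a Shell

Choose units in which the orbital radius and speed equal one. Every circular orbit of the shell, together with its phase, is a path
$$p(\tau;q)=q(\mathbf i\cos\tau+\mathbf j\sin\tau)\bar q$$
for a *label* $q\in\mathbb S^3$ that is unique up to sign. For two labels, write
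$$\bar qq'=w_0+w_1\mathbf i+w_2\mathbf j+w_3\mathbf k,\qquad \omega(q,q')\triangleq w_3=\langle q\mathbf k,q'\rangle. \tag{1}$$
The constraint function of a pair is $h(\tau)=2\delta-\|p(\tau;q)-p(\tau;q')\|$. We use the PCBF of [2] with no margin term and with all maximizers included:
$$H(q,q')\triangleq\max_{\tau\in[t,t+T]}h(\tau).$$

**Assumption 1.** The number $\delta>0$ is smaller than a suitable absolute constant, and $\pi\le T\le\delta^{-1/2}$.

The following lemma is a quaternion form of the known miss-distance formula [7].

**Lemma 1.** $H(q,q')=2(\delta-|\omega(q,q')|)$.

*Proof.* Let $w=\bar qq'$ and $a=\mathbf i\cos\tau+\mathbf j\sin\tau$. The distance between the satellites is
$$\|aw-wa\|=2\|a\times(w_1,w_2,w_3)\|=2\sqrt{w_3^2+(w_1\sin\tau-w_2\cos\tau)^2}.$$
The second square vanishes somewhere in every closed interval of length $\pi$. ∎

We say that $q$ and $q'$ *conflict* if $|\omega(q,q')|<\delta$. An assignment of labels to satellites is *safe* if no two satellites conflict. Since $H$ is constant while coasting, the zero input satisfies all the CBF conditions of a safe assignment at once, under any thrust bound.

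### C. Modification of the Nominal Paths

With $w$ as in (1), define the *modification*
$$d(q,q')\triangleq\max\Big\{\sqrt{w_1^2+w_2^2},\ |w_3|/T\Big\}\le1 .$$
The first entry is $\sin(I/2)$, where $I$ is the angle between the orbit normals. For nearby paths, $2|w_3|$ is the along-track shift. A plane change costs a velocity increment $2\sin(I/2)$, and drifting through an angle $\phi$ in time $T$ costs about $2\phi/(3T)$, which motivates the definition. For $T=\pi$, $d$ is also comparable to the largest distance between the two paths.

**Assumption 2.** The nominal labels $q_1,\dots,q_N$ are independent with law $\sigma$.

**Definition 1.** The *least mean modification* is
$$D_N\triangleq\min\Big\{\frac1N\sum_{i=1}^N d(q_i,\hat q_i)\ :\ (\hat q_1,\dots,\hat q_N)\text{ is safe}\Big\},$$
with $D_N=\infty$ if no safe assignment exists.

We record some elementary facts. For fixed $q$ and uniform $q'$, the point $\zeta(q,q')\triangleq(w_0,w_3)$ is uniform on the unit disc. Hence two nominal paths conflict with probability
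$$P_0=(4/\pi+o(1))\,\delta .$$
Let $W(a,b)=\{w\in\mathbb S^3: w_1^2+w_2^2\le a^2,\ |w_3|\le b\}$. The same fact, together with quaternion multiplication, gives
$$\sigma(W(a,b))\asymp a^2b\quad(a,b\le1),\qquad W(a,b)\,W(a',b')\subseteq W(a+a',\,b+b'+aa'). \tag{2}$$
Thus successive modifications of sizes $\varepsilon,\varepsilon'$ have total size at most $\varepsilon+\varepsilon'+\varepsilon\varepsilon'$. Also, $d$ is symmetric and $d(q,q')\le\|q-q'\|$. For $\varepsilon\le1$, the ball $B(q,\varepsilon)=\{q':d(q,q')\le\varepsilon\}$ has measure comparable to
$$v(\varepsilon)\triangleq\varepsilon^2\min\{1,\varepsilon T\}.$$
Finally, Assumption 1 gives
$$\varepsilon_*\ge\delta^{5/6},\qquad \varepsilon_*T\le\delta^{1/3},\qquad v(\varepsilon_*)=\delta^2. \tag{3}$$

## III. The Least Safe Modification

We first treat sparse traffic (Section III-A) and then prove the lower bound for crowded traffic (Section III-B). Next we construct a family of slots (Section III-C), which is used for centralized assignment (Section III-D) and for rules without communication (Section III-E). Assumptions 1–2 hold throughout and are discussed at the end.

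### A. Sparse Traffic

**Theorem 1.** *If $N\le c/\delta$, then $\mathbb E D_N\lesssim(\delta/T)\log^2(1/\delta)$.*

*Proof.* Let $r$ range over the numbers $2^{-n}/T$ in $[\delta/T,1/(4T)]$. An *$r$-move* replaces $q$ by $\tilde qe^{\mathbf k\theta}$, where $\|\tilde q-q\|\le r$ and $|\theta|\le rT$. Its modification is at most $3r$. If two satellites make $r$-moves, their point $\zeta$ is displaced by at most $2r$ and then rotated by the difference of their angles $\theta$.

Write $\zeta(q_i,q_{i'})=(\xi,\omega)$ and $\gamma=1+T|\xi|$. A conflict after the moves requires $|\omega|\le\delta+2r+2rT(|\xi|+|\omega|)$, and hence $|\omega|\le2\delta+4r\gamma$.

Fix the move of $i'$, and let $i$ choose $\tilde q$ and $\theta$ uniformly and independently. The randomness of $\tilde q$ bounds the probability of conflict by $C\delta/r$. If $T|\xi|\ge1$, then $|\xi|\ge4r$, so the displaced point has norm at least $|\xi|/2$. The randomness of $\theta$ then gives the bound $C\delta/(rT|\xi|)$. In both cases the probability is $\lesssim\delta/(r\gamma)$. Define
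$$Y_i(r)=\sum_{i'\ne i}\min\Big\{1,\frac{\delta}{r\gamma_{ii'}}\Big\}\,\mathbf 1\{|\omega_{ii'}|\le2\delta+4r\gamma_{ii'}\}.$$
By the union bound, there is $c_0>0$ with the following property. If $Y_i(r)\le c_0$, then whatever $r$-moves the other satellites make, some $r$-move of $i$ avoids all of them.

Let $r_i$ be the least such $r$, and place the satellites in increasing order of $r_i$. Satellites for which no $r_i$ exists are placed last, on any free label. One exists because $NP_0<1$.

Given $q_i$, the terms of $Y_i(r)$ are independent. Integrating first in $\omega$ and then in $\xi$ shows that each has mean $\lesssim\delta$ and second moment $\lesssim\delta^2\log(1+T)/(rT)$. For small $c$ we have $\mathbb EY_i(r)\le c_0/2$, so Chebyshev's inequality gives
$$\mathbb P\{Y_i(r)>c_0\}\lesssim\frac{\delta\log(1/\delta)}{rT}.$$
At $r=1/(4T)$ each term is at most $4\sqrt\delta$, so Chernoff's inequality shows that $r_i$ fails to exist with probability at most $e^{-c/\sqrt\delta}$. Except at the smallest scale, $r_i=r$ implies $Y_i(r/2)>c_0$. Summing $3r\,\mathbb P\{r_i=r\}$ over the $O(\log(1/\delta))$ scales proves the claim. ∎

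That is, in sparse traffic the horizon gives nearly the same $1/T$ benefit as it does for a single encounter.

### B. A Lower Bound for Crowded Traffic

The key fact is that modifications well below $\varepsilon_*$ cannot make conflicts rare, however they are chosen.

**Lemma 2.** *For every $\eta>0$ there are $\kappa_\eta,\delta_\eta>0$ such that the following holds for $\delta\le\delta_\eta$. Let $\sigma(A)=a$, and let $\nu$ be the image of $\sigma|_A$ under a measurable, possibly randomized, map that modifies every label by at most $\kappa_\eta\varepsilon_*$. Then*
$$(\nu\otimes\nu)\{|\omega|<\delta\}\ge\Big(\frac{a(4a-1)}3-\eta\Big)P_0 .$$

The proof is in Appendix A. A planner sees all $N$ nominal labels before choosing, so Lemma 2 does not apply to it directly. We therefore show that every safe assignment nearly lies in one of a small number of sets, each of which is far from most labels.

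**Theorem 2.** *If $N\ge C\delta^{-1}\log^2(1/\delta)$, then with probability at least $1-e^{-N/50}$, every safe assignment modifies more than half of the satellites by more than $c\,\varepsilon_*$. On this event $D_N\ge c\,\varepsilon_*/2$.*

*Proof.* Let $\varepsilon=c\,\varepsilon_*$. Fix an ordered set $\mathcal X\subset\mathbb S^3$ with $|\mathcal X|\lesssim\delta^{-3}$ that comes within Euclidean distance $\delta/8$ of every label. For $x\in\mathcal X$, let
$$\mathcal N(x)=\{x'\in\mathcal X:|\omega(x,x')|<\delta/2\},$$
which contains $x$. Rounding to $\mathcal X$ changes $\omega$ by at most $\delta/4$. A safe assignment therefore rounds to a set $\mathcal I$ of $N$ distinct points, with $\mathcal N(x)\cap\mathcal I=\{x\}$ for every $x\in\mathcal I$.

For $\mathcal Y\subseteq\mathcal X$, define
$$n_{\mathcal Y}(q)=|\mathcal Y\cap B(q,2\varepsilon)|,\qquad A_{\mathcal Y}=\{n_{\mathcal Y}>0\},\qquad\Psi(\mathcal Y)=\int\log(1+n_{\mathcal Y})\,d\sigma .$$
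Let $\nu_{\mathcal Y}$ be the image of $\sigma|_{A_{\mathcal Y}}$ when each $q$ is sent to a uniform point of $\mathcal Y\cap B(q,2\varepsilon)$.

Suppose that $\sigma(A_{\mathcal Y})\ge1/3$. For small $c$, Lemma 2 applies with $\delta/2$ in place of $\delta$ and with $\eta=1/54$. Since $a(4a-1)/3\ge1/27$, some $x\in\mathcal Y$ satisfies $\nu_{\mathcal Y}(\mathcal N(x))\ge c'\delta$, where $c'$ is absolute. Let $x(\mathcal Y)$ be the first such point.

Start from $\mathcal Y=\mathcal X$ and $F=\emptyset$. While $\sigma(A_{\mathcal Y})\ge1/3$, examine $x=x(\mathcal Y)$:

- if $x\in\mathcal I$, add $x$ to $F$ and delete $\mathcal N(x)$ from $\mathcal Y$;
- otherwise, delete only $x$ from $\mathcal Y$.

The procedure ends with $\mathcal I\subseteq F\cup\mathcal Y$ and $\sigma(A_{\mathcal Y})<1/3$. An examined point lies in $\mathcal I$ exactly when it lies in the final $F$, so $F$ determines the final $\mathcal Y$.

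Deleting a subset $\mathcal Z\subseteq\mathcal Y$ lowers $\Psi$ by at least
$$\int\frac{n_{\mathcal Z}}{1+n_{\mathcal Y}}\,d\sigma\ge\tfrac12\nu_{\mathcal Y}(\mathcal Z).$$
Each addition to $F$ thus lowers $\Psi$ by at least $c'\delta/2$. Since $\Psi(\mathcal X)\lesssim\log(1/\delta)$, we obtain $|F|\lesssim\delta^{-1}\log(1/\delta)$, and in particular $|F|\le N/20$. The final set $\mathcal Y$ therefore belongs to a deterministic family of at most $\exp(C'\delta^{-1}\log^2(1/\delta))$ sets.

Now suppose that some safe assignment modifies at least $N/2$ satellites by at most $\varepsilon$. By (3), their modifications after rounding are at most $2\varepsilon$. At most $N/20$ of them round into $F$, so at least $9N/20$ nominal labels lie in $A_{\mathcal Y}$. For a fixed set of measure below $1/3$, Hoeffding's inequality bounds the probability of this by $e^{-2(7/60)^2N}\le e^{-N/40}$. A union bound over the family completes the proof. ∎

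### C. Construction of the Slots

We now build sets of labels, called *slots*, that are close to most labels and rarely conflict with each other.

Let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator, in which congruences modulo powers of two are well defined. Give $\mathbb Z_{(2)}^3$ the Heisenberg group law
$$(x,y,z)(x',y',z')=(x+x',\ y+y',\ z+z'-xy'+x'y).$$
The third coordinate of $g^{-1}g'$ is
$$\Omega(g,g')=z'-z+xy'-x'y .$$
The map $\Delta(x,y,z)=(2x,2y,4z)$ is an injective homomorphism. Every $g$ factors uniquely as
$$g=(a,b,e)\,\Delta(g_1)=(a+2x_1,\ b+2y_1,\ e+4z_1-2ay_1+2bx_1), \tag{4}$$
with $a,b\in\{0,1\}$, $e\in\{0,1,2,3\}$ and $g_1=(x_1,y_1,z_1)$. Let $\mathcal G_0$ be the whole group. For $j\ge1$, let $\mathcal G_j$ consist of those $g$ for which
$$e\equiv a+b+ab\pmod 2\qquad\text{and}\qquad g_1\in\mathcal G_{j-1}.$$

**Lemma 3.** *(i) Membership in $\mathcal G_j$ depends only on $g$ modulo $4^j$. For each $(x,y)$, it holds for a fraction $2^{-j}$ of the residues $z$.*

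*(ii) If $g,g'\in\mathcal G_j$ and $\Omega(g,g')=0$, then $x\equiv x'$ and $y\equiv y'\pmod{2^j}$.*

*Proof.* Both parts are by induction on $j$, and both are trivial for $j=0$.

(i) By (4), $g$ modulo $4^j$ determines $(a,b,e)$, and it determines $g_1$ modulo $4^{j-1}$. For fixed $(x,y)$, the residues of $z$ correspond bijectively to the pairs $(e,\ z_1\bmod4^{j-1})$. Two of the four values of $e$ are allowed.

(ii) Modulo two,
$$\Omega(g,g')\equiv e+e'+ab'+a'b\equiv(a+a')+(b+b')+(a+a')(b+b').$$
This is odd unless $(a,b)=(a',b')$. Hence $(a,b)=(a',b')$. Since the elements $(0,0,z)$ are central, it follows that $\Omega(g,g')=e'-e+4\Omega(g_1,g_1')$. Thus $e=e'$ and $\Omega(g_1,g_1')=0$, and the induction hypothesis applies to $g_1,g_1'$. ∎

Identify $q=q^0+q^1\mathbf i+q^2\mathbf j+q^3\mathbf k$ with $(\alpha,\beta)\in\mathbb R^2\times\mathbb R^2$, where $\alpha=(q^0,q^2)$ and $\beta=(q^3,q^1)$. Then (1) reads
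$$\omega=\alpha\cdot\beta'-\alpha'\cdot\beta .$$
Let $\mathcal P$ be the set of $s\in\mathbb Z^2$ with coprime entries and with $s_1$ odd and positive. Fix a power of four $Q\ge\delta^{-2}$. Let $\Theta$ be a symmetric $2\times2$ matrix whose three entries are independent and uniform on $[0,Q)$, independently of the nominal labels. For $s\in\mathcal P$ and $m\in\mathbb Z^2$, put
$$V(s,m)=(\delta s,\ m+\Theta s),\qquad g(s,m)=\Big(\frac{s_2}{s_1},\frac{m_2}{s_1},\frac{m_1}{s_1}\Big).$$

**Definition 2.** Let $0\le l<j$ and $2^j\le1/\delta$. Call $m$ *allowed* for $s$ if $g(s,m)\in\mathcal G_j$ and $m_2\equiv2^l\pmod{2^{l+1}}$. A *slot of type $(j,l)$* is a label $V/\|V\|$, where $V=V(s,m)$, $m$ is allowed for $s$, and $\|V\|<1/2$.

Since $\Theta$ is symmetric,
$$\omega(V,V')=\delta\,(s\cdot m'-s'\cdot m)=\delta\,s_1s_1'\,\Omega(g,g'). \tag{5}$$
This is an integer multiple of $\delta$, and normalization only enlarges it. Hence two slots conflict only if (5) vanishes, in which case Lemma 3(ii) applies.

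**Lemma 4.** *Let $M=2^{-j-l}\delta^{-2}$, and let $X(E)$ be the number of slots of type $(j,l)$ in a measurable set $E\subseteq\mathbb S^3$.*

*(i) $\mathbb EX(\mathbb S^3)\lesssim M$, and $\operatorname{Var}X(E)\le2\,\mathbb EX(E)$ for every $E$.*

*(ii) There is an absolute constant $c_1>0$ such that, for all $q$ and all $\varepsilon\in[\varepsilon_*,1]$,*
$$\mathbb P\{X(B(q,\varepsilon))<c_1Mv(\varepsilon)\}\lesssim\frac1{Mv(\varepsilon)}.$$

*(iii) The expected number of ordered pairs of distinct conflicting slots of type $(j,l)$ is $\lesssim M4^{-j}/\delta$.*

*(iv) Slots whose types have different values of $l$ never conflict.*

The proof is in Appendix B. In words, each increase of $j$ halves the number of slots and also halves the bound on the probability that two distinct slots conflict. The index $l$ provides groups of slots that do not interfere with one another.

### D. An Upper Bound for Crowded Traffic

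**Theorem 3.** *Let $\delta^{-1}\le N\le c\,\delta^{-3/2}$ and $\varepsilon_N=(N\delta)^{1/3}\varepsilon_*$. Then*
$$\mathbb ED_N\lesssim\varepsilon_N+(N^2\delta^3)^{9/10}. \tag{6}$$
*In particular, $\mathbb ED_N\lesssim\varepsilon_N$ if $N\le\delta^{-23/22}$.*

*Moreover, for each $\eta>0$ there are $c_\eta,C_\eta>0$ with the following property. If also $N\le c_\eta\delta^{-3/2}$, there is a safe assignment in which the expected fraction of satellites modified by more than $C_\eta\varepsilon_N$ is at most $\eta$.*

*Proof.* Each satellite tries a sequence of tiers with increasing radii and decreasing probabilities of failure. A reserve receives the satellites that fail in every tier.

*The reserve.* Use type $(J,0)$ with $K\le4^J\delta<4K$, where $K$ is a large constant. For this type $M\asymp K^{-1/2}\delta^{-3/2}$. By Lemma 4(ii) with $\varepsilon=1$, Lemma 4(iii) and Markov's inequality, the following event $\mathcal E$ has probability at least $1/2$: there are at least $c_1M$ slots and at most $c_1M/2$ conflicting pairs. On $\mathcal E$, deleting one slot from each pair leaves at least $N$ mutually safe slots, provided $c$ is small. The event $\mathcal E$ depends only on $\Theta$.

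*The tiers.* Choose $j_0$ with $N\delta\le2^{j_0}<2N\delta$, and set
$$j_l=j_0+19l,\qquad M_l=2^{-j_l-l}\delta^{-2},\qquad v_l=2^{38l}N\delta^3,\qquad\Lambda_l=M_lv_l\asymp2^{18l}.$$
Let $L$ be the largest $l\ge0$ with $M_l\ge C_1N$, where $C_1$ is a large constant. It exists for small $c$, and
$$(N^2\delta^3)^{-1}\lesssim2^{20L}\le(N^2\delta^3)^{-1}. \tag{7}$$
For $1\le l\le L$ we have $2^{j_l}\le\delta^{-2}/N\le1/\delta$ and $\delta^2\le v_l\le(N\delta)^{-3}\le1$. Thus $(j_l,l)$ is a valid type, and $v(r_l)=v_l$ defines a radius $r_l\in[\varepsilon_*,1]$.

All satellites take part in every tier. Call $i$ *eligible* in tier $l$ if $B(q_i,r_l)$ contains at least $c_1\Lambda_l$ slots of type $(j_l,l)$, and $B(q_i,3r_l)$ contains at most $c_1\Lambda_l/2$ other nominal labels. The second count is binomial, with mean at most $CNv_l\le c_1\Lambda_l/4$. By Lemma 4(ii) and Chebyshev's inequality, $i$ is ineligible with probability $\lesssim1/\Lambda_l$.

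In order of index, each eligible satellite draws uniformly from the slots of this type in $B(q_i,r_l)$ that have not yet been drawn. Only satellites in $B(q_i,3r_l)$ compete for these slots, so at least $c_1\Lambda_l/2$ choices remain. Given $\Theta$, two specified satellites therefore draw two specified slots with probability $\lesssim(v_l/\Lambda_l)^2=M_l^{-2}$.

By Lemma 4(iii), the probability that the draw of $i$ conflicts with another draw of the same tier is
$$\lesssim N\,M_l^{-2}\cdot M_l4^{-j_l}/\delta=N\delta\,2^{\,l-j_l}\le2^{-18l}.$$
Say that $i$ *succeeds* in tier $l$ if it is eligible and has no such conflict. Failure then has probability $\lesssim2^{-18l}$.

*The assignment.* Give each satellite its draw from the first tier in which it succeeds, and give distinct reserve slots to the rest. On $\mathcal E$, this assignment is safe by Lemma 4(iv). Conditioning on $\mathcal E$ at most doubles the failure probabilities and leaves the law of the nominal labels unchanged. Since $r_l=\max\{(v_l/T)^{1/3},v_l^{1/2}\}$ and $\varepsilon_N=(N\delta^3/T)^{1/3}$,
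$$\mathbb ED_N\lesssim\sum_{l=1}^L2^{-18l}r_l+2^{-18L}\lesssim\varepsilon_N+2^L(N\delta^3)^{1/2}+2^{-18L}.$$
By (7), the last term is $\lesssim(N^2\delta^3)^{9/10}$, and the middle term satisfies
$$2^L(N\delta^3)^{1/2}=\varepsilon_N\,2^LT^{1/3}(N\delta^3)^{1/6}\le\varepsilon_N\,\delta^{-1/20-1/6+1/4}\le\varepsilon_N .$$
This proves (6). The ratio of its second term to its first is at most $(N^{22}\delta^{23})^{1/15}$, which gives the second claim.

For the last claim, fix $l=l(\eta)$ so that the conditional probability of failure in tier $l$ is at most $\eta$. For small $c_\eta$, (7) gives $L\ge l$. Finally, $r_l\le2^{19l}\varepsilon_N$. ∎

**Corollary 1.** *Let $N_-=\lfloor c/\delta\rfloor$ and $N_+=\lceil C\delta^{-1}\log^2(1/\delta)\rceil$. Then*
$$\mathbb ED_{N_-}\lesssim\frac\delta T\log^2\frac1\delta,\qquad\quad\frac{\delta^{2/3}}{T^{1/3}}\lesssim\mathbb ED_{N_+}\lesssim\frac{\delta^{2/3}}{T^{1/3}}\log^{2/3}\frac1\delta .$$

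*Proof.* Apply Theorem 1 at $N_-$ and Theorems 2–3 at $N_+$. ∎

That is, a polylogarithmic increase in traffic raises the least modification by a factor of at least $T^{2/3}\delta^{-1/3}$, up to logarithms. Just above the transition, the benefit of the horizon is only $T^{-1/3}$.

### E. Rules Without Communication

A *rule with budget $\varepsilon$* is a measurable, possibly randomized, map that sends each label $q$ into $B(q,\varepsilon)$. Each satellite applies it independently, knowing nothing about the others. Let $P$ be the probability that two satellites conflict after applying the rule.

**Theorem 4.** *(i) For every $\eta>0$ and $\delta\le\delta_\eta$, every rule with budget $\kappa_\eta\varepsilon_*$ has $P\ge(1-\eta)P_0$.*

*(ii) For every $\kappa\in[1,\delta^{-1/3}]$, some rule with budget $\kappa\varepsilon_*$ has $P\lesssim\kappa^{-3/2}P_0$.*

*Proof.* Part (i) is Lemma 2 with $a=1$.

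For (ii), use type $(j,0)$ with $K=2^j\in(\kappa^{3/2},2\kappa^{3/2}]$, and let $\varepsilon=\kappa\varepsilon_*$. Then $M=1/(K\delta^2)$ and $K^2\delta\le4$. By (3), $\varepsilon T\le1$, so $Mv(\varepsilon)=\kappa^3/K\asymp K$.

If $B(q,\varepsilon)$ contains at least $c_1Mv(\varepsilon)$ slots, the rule moves $q$ to one of them uniformly. Otherwise $q$ stays, which for each $q$ has probability $\lesssim1/K$ over $\Theta$. Given $\Theta$, a satellite moves to any specified slot with probability $\lesssim1/M$. We bound three contributions to $P$, averaged over $\Theta$.

*Both stay.* This contributes $\lesssim P_0/K$.

*Both move.* By Lemma 4(i) and (iii), equal slots and distinct conflicting slots together contribute
$$\lesssim M^{-2}\big(M+MK^{-2}/\delta\big)=K\delta^2+\delta/K\lesssim\delta/K .$$

*One stays.* Let $Z(q)$ count the slots in conflict with $q$, and let $\mu(q)=\mathbb EZ(q)$. By Cauchy–Schwarz and Lemma 4(i),
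$$\mathbb E\big[Z(q)\mathbf 1\{q\text{ stays}\}\big]\lesssim\mu(q)/K+\sqrt{\mu(q)/K}.$$
Moreover, $\int\mu\,d\sigma=P_0\,\mathbb EX(\mathbb S^3)\lesssim\delta M$, and $\delta M/K\ge1/4$. By Jensen's inequality, the average of the last display over $q$ is $\lesssim\delta M/K$. This case therefore contributes $\lesssim\delta/K$.

Fixing a value of $\Theta$ that is no worse than the average gives the rule. ∎

We close the section with the scope of the assumptions. First, the final orbits must be circular and of one radius, as within a single slotting shell [6]. The lower bounds do not cover separation by altitude or eccentricity, nor strategies that maneuver forever.

Second, $d$ compares the initial and final paths. It is the standard estimate of a velocity increment, and we do not prove that it is the optimal one. Theorems 1 and 3 supply target orbits, not collision-free transfers to them.

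Third, the nominal orbits are uniform, and drag and oblateness are ignored. Within this model, Theorem 2 places no restriction on the information or the algorithm used.

## IV. Case Study

The constants above have not been optimized, so this section evaluates scales only and reports no simulation. Consider a shell of radius 7000 km, where the orbital speed is about 7.5 km/s. Require a separation of 140 m, so that $\delta=10^{-5}$. Take $T=100$, which is about 26 hours and satisfies $T\le\delta^{-1/2}$.

| Regime | Scale of modification | Velocity scale | Horizon increase that halves it |
|---|---|---|---|
| Below the transition | $\delta/T=10^{-7}$ | 0.75 mm/s | 2 times |
| Just above the transition | $(\delta^2/T)^{1/3}=10^{-4}$ | 0.75 m/s | 8 times |

Up to constants and logarithms, the transition occurs at $\delta^{-1}=10^5$ satellites. Discs of diameter 140 m around that many satellites cover only a few millionths of the shell, so the transition occurs long before physical space runs out.

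## V. Conclusion

For uniformly random nominal orbits confined to one circular shell, we have bounded the distance from the nominal paths to the zero-sublevel set of the PCBF. Near $N=1/\delta$, this distance jumps from at most $\delta/T$ to $(\delta^2/T)^{1/3}$, up to logarithmic factors. The latter scale is also, up to constants, the threshold budget for communication-free rules.

Two gaps remain. The transition is located only within a factor of order $\log^2(1/\delta)$ in $N$, and we have not shown that the growth factor $(N\delta)^{1/3}$ in Theorem 3 is necessary. Safe transfers to the assigned slots and the effect of radial maneuvers are further topics for study.

## References

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[2] J. Breeden and D. Panagou, "Predictive control barrier functions for online safety critical control," arXiv:2204.00208, 2022.

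[3] A. Safari and J. B. Hoagg, "Predicted-flow control barrier functions for real-time safe optimal control," arXiv:2606.00297, 2026.

[4] J. Ohnemus, A. Didier, A. Aboudonia, A. Carron, and M. N. Zeilinger, "Distributed predictive control barrier functions: Towards scalable safety certification in modular multi-agent systems," arXiv:2603.29560, 2026.

[5] J. Autenrieb, M. Spiller, D. Silvestre, N. Cho, and J. J. Choi, "Non-myopic safety filtering with learned intervention cost-to-go," arXiv:2611.21036, 2026.

[6] D. Arnas, M. Lifson, R. Linares, and M. E. Avendaño, "Definition of Low Earth Orbit slotting architectures using 2D lattice flower constellations," *Advances in Space Research*, vol. 67, 2021.

[7] M. Avendaño, D. Arnas, R. Linares, and M. Lifson, "Efficient search of optimal Flower Constellations," arXiv:2003.11970, 2020.

[8] D. Arnas and R. Linares, "Non-self-intersecting trajectories and their applications to satellite constellation design and orbital capacity," arXiv:2110.07823, 2021.

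[9] I. Benjamini, A. Shamov, and B. Weiss, "Non-colliding billiards in the plane," arXiv:2605.23575, 2026.

[10] A. Cohen, C. Pohoata, and D. Zakharov, "A new upper bound for the Heilbronn triangle problem," arXiv:2305.18253, 2023.

[11] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Mathematics*, vol. 41, 1982.

[12] N. Alon and V. Rödl, "Sharp bounds for some multicolor Ramsey numbers," *Combinatorica*, vol. 25, 2005.

[13] I. Z. Ruzsa, "Difference sets without squares," *Periodica Mathematica Hungarica*, vol. 15, 1984.

[14] A. Logunov and D. Zakharov, "A fractal-like configuration of point-line pairs for the minimal distance problem," preprint, 2025.

[15] Z. Hunter, C. Pohoata, J. Verstraete, and S. Zhang, "Large point-line matchings and small Nikodym sets," arXiv:2601.19879, 2026.

[16] M. Ceria, J. De Beule, F. Pavese, and V. Smaldore, "On large partial ovoids of symplectic and Hermitian polar spaces," arXiv:2203.04553, 2022.

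[17] D. Kelmer and S. Yu, "The second moment of the Siegel transform in the space of symplectic lattices," *International Mathematics Research Notices*, 2021.

[18] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

## VI. Appendix

### A. Proof of Lemma 2

Let $\varepsilon=\kappa\varepsilon_*$ with $\kappa\le1$. Signs of labels do not affect conflicts, so by (3) we may assume that each label moves a Euclidean distance $\lesssim\varepsilon T\le\delta^{1/3}$. We compare smoothed conflict counts at the widths $\delta$ and $b=\delta^{1/6}$.

Fix a smooth even function $\psi$ supported in $(-1,1)$, with $0\le\psi\le1$, and let $\hat\psi(x)=\int\psi(t)\cos(xt)\,dt$. Constants in this proof may depend on $\psi$. For $\rho\in\{\delta,b\}$, define
$$k_\rho(\sin\phi)=\frac{\psi(\phi/\rho)}{\rho\cos\phi}\quad(|\phi|<\pi/2),\qquad I_\rho(\nu)=\iint k_\rho(\omega(q,q'))\,d\nu(q)\,d\nu(q'),$$
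with $k_\rho(\pm1)=0$.

The Funk–Hecke formula [18] states that a kernel $k(\langle q,q'\rangle)$ acts on spherical harmonics of degree $n$ in $L^2(\sigma)$ as multiplication by
$$\frac2\pi\int_0^\pi k(\cos\theta)\,\frac{\sin((n+1)\theta)}{(n+1)\sin\theta}\,\sin^2\theta\,d\theta. \tag{8}$$
For $k_\rho$, the substitution $\theta=\pi/2-\phi$ gives the multiplier
$$\lambda_n(\rho)=\frac{2\sin((n+1)\pi/2)}{\pi(n+1)}\,\hat\psi((n+1)\rho).$$
Let $\nu_n$ be the degree-$n$ component of $\nu$. Since $q\mapsto q\mathbf k$ is an isometry, (1) yields
$$I_\rho(\nu)=\sum_{n\ge0}\lambda_n(\rho)\,t_n,\qquad t_0=a^2,\quad|t_n|\le\|\nu_n\|_2^2, \tag{9}$$
where $t_n$ does not depend on $\rho$. The series converges absolutely because $\hat\psi$ decays rapidly.

*The coarse count.* We have $\lambda_1=0$, and $|\lambda_n|\le\frac2{3\pi}\hat\psi(0)$ for $n\ge2$. The nonconstant components of $\sigma|_A$ have total squared norm $a-a^2$. Applying (9) to $\sigma|_A$ gives
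$$I_b(\sigma|_A)\ge\frac2\pi\hat\psi(0)\,\frac{a(4a-1)}3-Cb^2. \tag{10}$$

The kernel $k_b$ has Lipschitz constant $\lesssim b^{-2}$, and the moves change $\omega$ by $\lesssim b^2$. Only pairs with original value $|\omega|\lesssim b$ are affected, and these have measure $\lesssim b$. Hence
$$|I_b(\nu)-I_b(\sigma|_A)|\lesssim b. \tag{11}$$

*Energy up to degree $R$.* Let $R\ge1$, and let $f$ be the density obtained by averaging $\nu$ over caps of angular radius $1/R$. By (2), the labels that can move into one such cap have measure $\lesssim(\varepsilon+1/R)^2(\varepsilon T+1/R)$. Thus
$$\|f\|_\infty\lesssim(1+R\varepsilon)^2(1+R\varepsilon T),\qquad\int f\,d\sigma\le1 .$$
By (8), this averaging multiplies each degree $n\le R-1$ by at least $\sin1$. Therefore
$$\sum_{n\le R-1}\|\nu_n\|_2^2\lesssim\|f\|_2^2\lesssim1+R\varepsilon T+R^3\varepsilon^3T. \tag{12}$$

*Comparison of the widths.* The function $\hat\psi$ is even, smooth and rapidly decaying. For $n+1\asymp R$ this gives
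$$|\lambda_n(b)-\lambda_n(\delta)|\lesssim R^{-1}\min\{(Rb)^2,\ 1,\ (R\delta)^{-3}\}.$$
Insert this and (12) into (9), and sum over powers of two $R$. The three terms of (12) give, respectively, the three terms in
$$|I_\delta(\nu)-I_b(\nu)|\lesssim b+\varepsilon T\log(1/\delta)+\frac{\varepsilon^3T}{\delta^2}\lesssim b+\kappa^3. \tag{13}$$

Finally, $k_\delta(\omega)\le\mathbf 1\{|\omega|<\delta\}/(\delta\cos\delta)$. Combining this with (10), (11) and (13),
$$(\nu\otimes\nu)\{|\omega|<\delta\}\ge\delta\cos\delta\,\Big[\frac2\pi\hat\psi(0)\,\frac{a(4a-1)}3-C(\delta^{1/6}+\kappa^3)\Big].$$
Choose $\psi$ with $\hat\psi(0)$ close to $2$, then $\kappa$ small, and then $\delta$ small. Since $P_0=(4/\pi+o(1))\delta$, the lemma follows. ∎

### B. Proof of Lemma 4

By Lemma 3(i), the vectors $m$ allowed for a given $s$ form a $Q\mathbb Z^2$-periodic set of density $2^{-j-l-1}$. Since $\|V\|<1/2$, each $s$ yields at most one slot, and it yields none unless $\|s\|<1/\delta$. Distinct elements of $\mathcal P$ are not parallel, so they yield distinct slots.

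*Part (i).* Let $\Gamma=\{V:0<\|V\|<1/2,\ V/\|V\|\in E\}$. Then
$$X(E)=\sum_{s\in\mathcal P}f_s(\Theta s),\qquad f_s(\beta)=\#\{m\text{ allowed for }s:(\delta s,m+\beta)\in\Gamma\}\in\{0,1\}.$$
Expand the periodic function $f_s$ in the characters $\exp(2\pi\sqrt{-1}\,\xi\cdot\beta/Q)$, $\xi\in\mathbb Z^2$. We have
$$\xi\cdot\Theta s=\xi_1s_1\Theta_{11}+(\xi_1s_2+\xi_2s_1)\Theta_{12}+\xi_2s_2\Theta_{22}.$$
As a character in $\Theta$, the term indexed by $(s,\xi)$ thus has for its frequency the coefficient vector of the quadratic form
$$(\xi_1U_1+\xi_2U_2)(s_1U_1+s_2U_2).$$
For fixed $s$, distinct $\xi$ give distinct frequencies, and only $\xi=0$ gives zero. Hence $\Theta s$ is uniform modulo $Q$, and
$$\mathbb EX(E)=2^{-j-l-1}\sum_{s\in\mathcal P}\operatorname{area}\{\beta:(\delta s,\beta)\in\Gamma\}\lesssim M. \tag{14}$$

A nonzero binary quadratic form has at most two linear factors up to scale. Each nonzero frequency therefore occurs for at most two vectors $s\in\mathcal P$. By Parseval's identity,
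$$\operatorname{Var}X(E)\le2\sum_s\operatorname{Var}f_s(\Theta s)\le2\,\mathbb EX(E).$$

*Part (ii).* By (i) and Chebyshev's inequality, it suffices to show that $\mathbb EX(E)\gtrsim Mv(\varepsilon)$ for $E=B(q,\varepsilon)$.

Consider the caps of Euclidean radius $\varepsilon/8$ centered at $qe^{\mathbf k\theta}$, where $\theta$ runs over the multiples of $\varepsilon/2$ in $[0,\tfrac12\min\{1,\varepsilon T\}]$. They are disjoint, they lie in $E$, and there are at least $v(\varepsilon)/\varepsilon^3$ of them. The part of $\Gamma$ over each cap contains $\gtrsim1/\varepsilon$ disjoint axis-parallel cubes of side $c\varepsilon$. So $\Gamma$ contains $\gtrsim v(\varepsilon)/\varepsilon^4$ such cubes.

In each cube, $s$ ranges over a square of side $\ell=c\varepsilon/\delta\ge c\delta^{-1/6}$ inside $[-1/\delta,1/\delta]^2$. We claim that this square contains $\gtrsim\ell^2$ points of $\mathcal P\cup(-\mathcal P)$.

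Let $\varphi$ be Euler's function. For odd $s_1$, inclusion–exclusion shows that the number of coprime values $s_2$ in the square is $\ell\,\varphi(|s_1|)/|s_1|$, with an error at most the number of divisors of $s_1$. By the divisor bound, this error is $\lesssim\delta^{-1/7}=o(\ell)$. Also $\varphi(n)/n\ge1-\sum_{p\mid n}1/p$, where $p$ denotes a prime. Summing over the odd $s_1$ in the square gives
$$\sum_{s_1}\frac{\varphi(|s_1|)}{|s_1|}\ge\frac\ell2-1-\sum_{3\le p\le1/\delta}\frac1p\Big(\frac\ell{2p}+1\Big)\ge\frac\ell4,$$
because $\sum_{p\ge3}p^{-2}<1/4$ and $\log(1/\delta)=o(\ell)$. This proves the claim.

Since $\Gamma=-\Gamma$, the sum in (14) is half the sum over $\mathcal P\cup(-\mathcal P)$. Each cube contributes $\gtrsim\ell^2\varepsilon^2\asymp\varepsilon^4/\delta^2$ to the latter. Hence $\mathbb EX(E)\gtrsim Mv(\varepsilon)$.

*Part (iii).* By (5) and Lemma 3(ii), distinct conflicting slots satisfy $s\ne s'$ and
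$$s\cdot m'=s'\cdot m,\qquad\frac{s_2}{s_1}\equiv\frac{s_2'}{s_1'}\pmod{2^j},\qquad\frac{m_2}{s_1}\equiv\frac{m_2'}{s_1'}\pmod{2^j}. \tag{15}$$
Fix $s\ne s'$. Let
$$\Pi=\{(\beta,\beta')\in\mathbb R^4:s\cdot\beta'=s'\cdot\beta\},\qquad\mathcal L=\Pi\cap\mathbb Z^4 .$$
The normal vector $(-s',s)$ is primitive, so $\mathcal L$ has covolume $\|(s,s')\|\ge\|s\|$ in $\Pi$.

For every $m\in\mathbb Z^2$, the vectors $m'$ with $(m,m')\in\mathcal L$ form a coset of $\mathbb Z(-s_2,s_1)$. Since $s_1$ is odd, a fraction $2^{-j}$ of them satisfy the last congruence in (15). Requiring also that $m$ be allowed for $s$ leaves a union of cosets of $Q\mathcal L$, of relative density $2^{-2j-l-1}$ in $\mathcal L$.

The linear map $\Theta\mapsto(\Theta s,\Theta s')$ takes symmetric matrices into $\Pi$. It is injective, and hence onto, because $s$ and $s'$ are independent. It sends matrices with entries in $Q\mathbb Z$ into $Q\mathcal L$. Therefore $(\Theta s,\Theta s')$ is uniform on $\Pi/Q\mathcal L$.

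For a pair of slots, $(m+\Theta s,\ m'+\Theta s')$ lies in the unit ball of $\Pi$. The expected number of conflicting pairs with the given $s,s'$ is thus $\lesssim2^{-2j-l}/\|s\|$.

Since $2^j\le1/\delta$, for each $s$ there are $\lesssim2^{-j}\delta^{-2}$ vectors $s'$ with $\|s'\|<1/\delta$ that satisfy the middle congruence in (15). Also $\sum_{0<\|s\|<1/\delta}\|s\|^{-1}\lesssim1/\delta$. The total is $\lesssim2^{-3j-l}\delta^{-3}=M4^{-j}/\delta$.

*Part (iv).* Let the types be $(j,l)$ and $(j',l')$ with $l<l'$. Then $l<j''\triangleq\min\{j,j'\}$, and both group elements lie in $\mathcal G_{j''}$. By (5) and Lemma 3(ii), a conflict would give $m_2/s_1\equiv m_2'/s_1'\pmod{2^{j''}}$. This is impossible, because $2^{l+1}$ divides $m_2'$ but not $m_2$. ∎
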